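\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}[thm]{Example}

\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\diag}{diag}

\title{Strong consistency of randomized integration\\
methods for integrable functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

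\begin{abstract}
Hofstadler and Rudolf showed that many randomized integration methods converge in mean and in probability for every integrable function. We prove a counterpart of their theorem for almost sure convergence, with a maximal inequality. It needs neither a moment of order $p>1$ nor a median. It applies to scrambled $(t,d)$-sequences as they stand. For Latin hypercube sampling and randomized Frolov points we construct couplings of all sample sizes to which it applies, leaving the law of each single estimator unchanged. We also show that a strong law on $L^1$ forces a method to reuse its nodes. Hence it fails for independently drawn Latin hypercube samples, and for Cranley--Patterson rotated lattices of all sizes under every coupling.
\end{abstract}

\textbf{Classification:} 65C05; 65D30; 60F15.

\section{Introduction}

Structured random samples are widely used in place of independent ones to approximate
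\[
 I(f)=\int_{[0,1]^d} f(x)\dd x .
\]
With independent uniform nodes, Kolmogorov's strong law of large numbers (SLLN) guarantees that almost every run converges to $I(f)$ as soon as $f$ is integrable. We ask whether structured methods offer the same guarantee.

Write $\lambda$ for the Lebesgue measure, $L^p=L^p[0,1]^d$ and $[n]=\{1,\dots,n\}$. We adopt the framework of Hofstadler and Rudolf \cite{HR}. A \emph{randomized integration method} is a sequence $(S_n)_{n\in\N}$ of maps from $L^1$ to the real random variables on a sufficiently rich probability space. It is called
\begin{itemize}
 \item[1)] \emph{linear} if $S_n(\alpha f+\beta g)=\alpha S_nf+\beta S_ng$ almost surely,
 \item[2)] \emph{monotone} if $|S_nf|\le S_n|f|$ almost surely,
 \item[3)] \emph{unbiased} if $\E[S_nf]=I(f)$,
\end{itemize}
in each case for all $n\in\N$, $f,g\in L^1$ and $\alpha,\beta\in\R$. We call it \emph{strongly consistent} if
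\begin{equation}\label{eq:slln}
 \P\Big[\lim_{n\to\infty}S_nf=I(f)\Big]=1\qquad\text{for every } f\in L^1 .
\end{equation}
We are also interested in the maximal inequality
\begin{equation}\label{eq:max}
 \P\Big[\sup_{n\in\N}|S_nf|>\eps\Big]\le \frac{C\,\norm{f}_1}{\eps}
 \qquad\text{for all } f\in L^1,\ \eps>0 .
\end{equation}

The main result of \cite{HR}, Theorem~2.1 there, states that under 1)--3) convergence in probability on a dense subset of $L^1$ is equivalent to convergence in probability, and in mean, on all of $L^1$. It is applied to scrambled $(t,d)$-sequences \cite{Ow95}, Latin hypercube sampling \cite{MBC}, randomized Frolov points \cite{KN,Ul} and Cranley--Patterson rotations \cite{CP}.

Our Theorem~\ref{thm:main} gives the corresponding equivalence for almost sure convergence, together with \eqref{eq:max}, under a stability condition. Unlike convergence in mean, \eqref{eq:slln} depends on the joint law of the estimators, which the definitions of the last three methods leave open. We therefore call a method a \emph{version} of another one if, for every single $n$, their nodes and weights have the same law. All error bounds for a fixed $n$ carry over to a version. For the four examples of \cite{HR} we obtain the following, in every dimension.
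\begin{itemize}
 \item Scrambled $(t,d)$-sequences satisfy \eqref{eq:slln} and \eqref{eq:max} (Example~\ref{ex:td}).
 \item Latin hypercube sampling has a version that satisfies \eqref{eq:slln} and \eqref{eq:max}. Its samples of sizes $1,\dots,n$ contain only $O(n)$ distinct points altogether (Theorem~\ref{thm:lhs}).
 \item The randomized Frolov method has a version that satisfies \eqref{eq:slln} and \eqref{eq:max} (Theorem~\ref{thm:frolov}).
 \item Rotated rank-1 lattices with $n=1,2,\dots$ points have no strongly consistent version (Example~\ref{ex:cp}).
\end{itemize}
The last item shows that some condition beyond those of \cite[Theorem~2.1]{HR} is unavoidable. We also determine exactly which bounds on the variance and on the number of nodes guarantee \eqref{eq:slln} for every joint law, see Corollary~\ref{cor:any} and Example~\ref{ex:overlap}.

We turn to earlier work. Owen and Rudolf \cite{OR} proved the SLLN for scrambled $(t,d)$-sequences and $f\in L^p$ with $p>1$, and it is still quoted in this form in \cite{HO}. For Latin hypercube sampling Loh \cite{Loh} proved it for $f\in L^2$. For Latin hypercube and Frolov estimators, \cite[Section~3]{HR} covers $p>1$ after passing to a subsequence or to the median of $k>2/(p-1)$ independent copies. The interpolation argument of \cite{HR,OR} gives no decay at $p=1$, and to our knowledge this endpoint was open for all three methods. Proposition~\ref{prop:median} finds the exact range of $p$ for the median and shows that no fixed $k$ reaches the endpoint.

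The proof of Theorem~\ref{thm:main} combines two classical ideas, Kolmogorov's truncation as used by Etemadi \cite{Et} and Banach's principle. For averages along a single sequence it is a direct adaptation of Etemadi's argument, part of which already appears in \cite{OR}. For related strong laws for dependent sequences see \cite{DT} and the references there. The main work lies in Latin hypercube sampling, where no such sequence exists: already for $d=1$ the samples of all sizes cannot be nested, by the solution of a problem of Steinhaus, see \cite{An}. Our necessary condition uses a counting function modelled on that of Jamison, Orey and Pruitt \cite{JOP}.

Section~\ref{sec:main} contains the general theorem and its direct consequences. The couplings are constructed in Section~\ref{sec:coupling}, and Section~\ref{sec:sharp} deals with sharpness. The known results that we use are stated in the appendix.

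\section{Almost sure convergence on $L^1$}\label{sec:main}

Let $(B_j)_{j\ge0}$ be a partition of $\N$ into finite non-empty blocks and put $M_jf=\max_{n\in B_j}S_nf$. Let $1\le a_j\le b_j<\infty$ be numbers with
\begin{equation}\label{eq:K}
 K:=\sup_{y>0}\ \card\{j: [a_j,b_j]\cap[y,2y]\neq\emptyset\}<\infty .
\end{equation}
We call $(S_n)_{n\in\N}$ \emph{stable} if these data and a constant $c\ge1$ can be chosen such that, for all $j$ and all non-negative $f\in L^1$,
\begin{align}
 \P[M_jf>0]&\le c\, b_j\,\lambda(f>0), \tag{S1}\label{S1}\\
 \P[M_jf>c\,I(f)+1]&\le c\,\norm{f}_2^2/a_j &&\text{if $f$ is bounded}, \tag{S2}\label{S2}\\
 \P[M_jf>1]&\le c\,\norm{f}_1 &&\text{if } a_j<b_j. \tag{S3}\label{S3}
\end{align}
Roughly, \eqref{S1} says that a whole block uses $O(b_j)$ nodes. Condition \eqref{S2} is a Chebyshev bound in which a constant factor in front of $I(f)$ may be lost. Most applications use the \emph{dyadic choice}
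\[
 B_j=\{2^j,\dots,2^{j+1}-1\},\qquad a_j=b_j=2^j ,
\]
for which $K=2$ and \eqref{S3} is void.

\begin{thm}\label{thm:main}
Let $(S_n)_{n\in\N}$ be linear, monotone and stable. Then \eqref{eq:max} holds with $C=15cK$. Moreover, for any dense subset $\mathcal D$ of $L^1$ the following are equivalent:
\begin{enumerate}[(i)]
 \item $S_n\phi\to I(\phi)$ almost surely for every $\phi\in\mathcal D$.
 \item $S_nf\to I(f)$ almost surely for every $f\in L^1$.
 \item $\lim_{m\to\infty}\E[\sup_{n\ge m}|S_nf-I(f)|^q]=0$ for every $f\in L^1$ and $q\in(0,1)$.
\end{enumerate}
\end{thm}

\begin{proof}
By monotonicity it suffices to prove \eqref{eq:max} for $f\ge0$. For each $j$ write
\[
 f=f\one_{\{f\le a_j\}}+f\one_{\{a_j<f\le b_j\}}+f\one_{\{f>b_j\}} ,
\]
where the middle term vanishes if $a_j=b_j$. The map $M_j$ is subadditive. Applying \eqref{S2}, \eqref{S3} and \eqref{S1} to the three terms, in this order, gives
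\[
 \P[M_jf>c\norm{f}_1+2]\le c\int\Big(\frac{f^2}{a_j}\one_{\{f\le a_j\}}
 +f\one_{\{a_j<f\le b_j\}}+b_j\one_{\{f>b_j\}}\Big)\dd\lambda .
\]
Let $y>0$. Each interval $[2^iy,2^{i+1}y]$, $i\in\Z$, meets $[a_j,b_j]$ for at most $K$ indices $j$. Therefore
\begin{equation}\label{eq:sums}
 \sum_{j:\,a_j\ge y}\frac1{a_j}\le\frac{2K}{y},\qquad
 \card\{j:a_j<y\le b_j\}\le K,\qquad
 \sum_{j:\,b_j<y}b_j\le 2Ky .
\end{equation}
Summing over $j$ and using \eqref{eq:sums} with $y=f(x)$ we get
\[
 \P\Big[\sup_n S_nf>c\norm{f}_1+2\Big]\le 5cK\norm{f}_1 .
\]
If $3c\norm{f}_1\le\eps$, this inequality for $3f/\eps$ yields \eqref{eq:max}. Otherwise the right-hand side of \eqref{eq:max} exceeds one.

Assume (i) and let $f\in L^1$. For every $\phi\in\mathcal D$ we have almost surely
\[
 \Delta:=\limsup_{n\to\infty}|S_nf-I(f)|\le\sup_n|S_n(f-\phi)|+\norm{f-\phi}_1 .
\]
If $\norm{f-\phi}_1\le\eps$, then \eqref{eq:max} gives $\P[\Delta>2\eps]\le C\norm{f-\phi}_1/\eps$. Letting $\phi\to f$ and then $\eps\to0$ proves (ii). By \eqref{eq:max}, $\sup_n|S_nf|^q$ is integrable for $q<1$, so (ii) implies (iii) by dominated convergence. Finally, (iii) gives $\E[\Delta^q]=0$ for every $f\in L^1$, and hence (i).
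\end{proof}

For an unbiased method, (ii) also implies convergence in mean by \cite[Theorem~2.1]{HR}. Our first corollary makes no assumption on the joint law of the estimators.

\begin{cor}\label{cor:any}
Let $1\le a_n\le b_n$ be integers satisfying \eqref{eq:K}, and let $(S_n)_{n\in\N}$ be linear, monotone and unbiased. Suppose that for some $c\ge1$, all $n$ and all non-negative $f\in L^1$,
\begin{equation}\label{eq:ab}
 \Var[S_nf]\le c\,\norm{f}_2^2/a_n\qquad\text{and}\qquad \P[S_nf>0]\le c\,b_n\,\lambda(f>0).
\end{equation}
Then \eqref{eq:slln} and \eqref{eq:max} hold.
\end{cor}

\begin{proof}
Take singletons as blocks. Then \eqref{S1} is assumed, while \eqref{S2} and \eqref{S3} follow from the inequalities of Chebyshev and Markov. By \eqref{eq:sums} we have $\sum_n1/a_n\le2K$. The Borel--Cantelli lemma thus gives almost sure convergence for bounded $f\ge0$, and by linearity for all bounded $f$. Now apply Theorem~\ref{thm:main}.
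\end{proof}

\begin{rem}
Latin hypercube and Frolov estimators satisfy \eqref{eq:ab} with $a_n=b_n=n$, see Lemma~\ref{lem:var} and \cite[Section~2.1, Theorem~1]{Ul}. Hence they are strongly consistent along any sample sizes with $\inf_j n_{j+1}/n_j>1$, whatever the joint law. For such sample sizes this extends \cite[Remark~3.5]{HR} to $p=1$.
\end{rem}

\begin{cor}\label{cor:seq}
Let $X_1,X_2,\dots$ be uniformly distributed on $[0,1]^d$ and $S_nf=\frac1n\sum_{i=1}^nf(X_i)$. Suppose that for some $\gamma\ge1$ we have $\Var[S_nf]\le\gamma\norm{f}_2^2/n$ for all $n$ and all bounded $f$. Then \eqref{eq:slln} and \eqref{eq:max} hold.
\end{cor}

\begin{proof}
Make the dyadic choice. For $f\ge0$ we have $M_jf\le2S_{2^{j+1}}f$. The union bound and Chebyshev's inequality give \eqref{S1} and \eqref{S2} with $c=2\gamma$. For bounded $f$ the Borel--Cantelli lemma shows that $S_{k^2}f\to I(f)$ almost surely. If $k^2\le n<(k+1)^2$, then $|S_nf-S_{k^2}f|\le4\sup|f|/k$. So Theorem~\ref{thm:main}(i) holds for the bounded functions.
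\end{proof}

\begin{example}\label{ex:td}
Let $(X_i)_{i\in\N}$ be a $(t,d)$-sequence in base $b$ under nested uniform scrambling \cite{Ow95}. Reading the base $b$ digits of $n$ from the top splits $X_1,\dots,X_n$ into scrambled $(t,m,d)$-nets, at most $b-1$ for each $t\le m\le\log_bn$, and fewer than $b^t$ further points. Each point is uniformly distributed. Lemma~\ref{lem:var}(a) and Minkowski's inequality give
\[
 n\sqrt{\Var[S_nf]}\le\Big(b^t+(b-1)\sqrt\Gamma\sum_{0\le m\le\log_bn}b^{m/2}\Big)\norm{f}_2
 \le\sqrt{\gamma n}\,\norm{f}_2 ,
\]
where $\gamma$ depends only on $b,t,d$. (Finer bounds for arbitrary $n$ are due to Gerber \cite{Ge}.) By Corollary~\ref{cor:seq}, the SLLN of \cite{OR} holds for every $f\in L^1$.
\end{example}

\section{Almost sure convergence via coupling}\label{sec:coupling}

All intervals in this section are closed on the left and open on the right, and $J_{n,k}=[(k-1)/n,k/n)$. We begin with two lemmas. The first one draws exactly uniform points from a fixed stratified pool.

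\begin{lem}\label{lem:select}
Let $H_1,\dots,H_N$ be adjacent intervals of length $h$, and let $Z_1,\dots,Z_N$ be independent with $Z_u$ uniform on $H_u$. Let $J\subset\bigcup_uH_u$ be an interval of length $|J|\ge2h$. Then there is a random index $\nu$ such that $Z_\nu$ is uniform on $J$. It is a function of the $Z_u$ with $H_u\cap J\ne\emptyset$ and of one independent auxiliary variable.
\end{lem}

\begin{proof}
Call $H_u$ inner if $H_u\subset J$. There is at least one inner interval, and at most two others meet $J$. Given $(Z_u)_u$, choose each non-inner $u$ with $Z_u\in J$ with probability $h/|J|\le1/2$. With the remaining probability choose an inner index uniformly at random.

On the part of $J$ outside the inner intervals, $Z_\nu$ has density $(h/|J|)\,h^{-1}=1/|J|$. The choice does not depend on the inner $Z_u$, so $Z_\nu$ has a constant density on the union of the inner intervals. Since the total mass is one, this constant is $1/|J|$ as well.
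\end{proof}

The second lemma is deterministic. It numbers the strata of all sizes $n\in[m,2m)$ in such a way that the stratum with number $k$ stays in a bounded number of cells of length $1/(4m)$. The natural numbering fails, since $J_{n,k}$ passes through order $k$ such cells as $n$ varies.

\begin{lem}\label{lem:match}
For every $m\in\N$ there are sets $U_1,\dots,U_{2m}\subset[4m]$ such that:
\begin{enumerate}[(a)]
 \item Each $U_k$ has at most $36$ elements, and each $u\in[4m]$ belongs to $U_k$ for at most $15$ indices $k$.
 \item For each $n$ with $m\le n<2m$ there is a permutation $\tau_n$ of $[n]$ with
 \[
  J_{n,\tau_n(k)}\subset\bigcup_{u\in U_k}J_{4m,u}\qquad\text{for all }k\in[n].
 \]
\end{enumerate}
\end{lem}

\begin{proof}
Let $D(x)=2x\bmod1$ for $x\in[0,2)$, and for $k\in[2m]$ put
\[
 R_k=\big(J_{m,k}\cap[0,1)\big)\cup D(J_{m,k}).
\]
The set $D(J_{m,k})$ is the union of those $J_{m,a}$, $a\in[m]$, with $a\equiv 2k-1$ or $a\equiv2k$ modulo $m$. Hence $R_k$ consists of at most three intervals $J_{m,a}$, and each $J_{m,a}$ lies in $R_k$ for at most five $k$. Enlarge $R_k$ by the left and right neighbours in $[0,1)$ of its intervals, and write the result as $\bigcup_{u\in U_k}J_{4m,u}$. Then (a) holds. Since $1/n\le1/m$, for (b) it suffices to achieve $J_{n,\tau_n(k)}\cap R_k\neq\emptyset$ for all $k\in[n]$.

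If a measure on $[0,1)$ has density $g$, then its image under $D$ has density
\[
 \mathcal Lg(y)=\tfrac12\big(g(y/2)+g((y+1)/2)\big).
\]
Distinguishing the cases $s<1/2$ and $s\ge1/2$, we see that
\begin{equation}\label{eq:transfer}
 \mathcal L\one_{[0,s)}-\tfrac12\one_{[0,D(s))}\quad\text{is constant on $[0,1)$ for each } s\in[0,1).
\end{equation}
Put $s_0=n/m-1$, $s_{r+1}=D(s_r)$ and
\[
 w=\sum_{r\ge1}2^{-r}\one_{[0,s_r)} .
\]
Then $0\le w\le1$. Multiplying \eqref{eq:transfer} for $s=s_r$ by $2^{-r}$ and summing over $r\ge0$ shows that $\mathcal L(w+\one_{[0,s_0)})-w$ is constant.

Let $\xi$ be uniform on $[0,n/m)=[0,1+s_0)$. If $\xi\ge1$, put $\eta=D(\xi)=D(\xi-1)$. If $\xi<1$, put $\eta=D(\xi)$ with probability $w(\xi)$ and $\eta=\xi$ otherwise. Then $\eta$ takes values in $[0,1)$ and has density
\[
 \frac mn\big(1-w+\mathcal L(w+\one_{[0,s_0)})\big).
\]
This is constant, so $\eta$ is uniform on $[0,1)$. Consequently the matrix
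\[
 p_{k,a}=n\,\P[\xi\in J_{m,k},\ \eta\in J_{n,a}],\qquad k,a\in[n],
\]
is doubly stochastic. By Lemma~\ref{lem:konig}(a) there is a permutation $\tau_n$ with $p_{k,\tau_n(k)}>0$ for all $k$. As $\xi\in J_{m,k}$ implies $\eta\in R_k$, the interval $J_{n,\tau_n(k)}$ meets $R_k$.
\end{proof}

A \emph{Latin hypercube sample} of size $n$ consists of the points
\[
 X_{n,\ell}=\big(Y^1_{\pi^1(\ell)},\dots,Y^d_{\pi^d(\ell)}\big),\qquad\ell\in[n].
\]
Here the $\pi^i$ are uniform random permutations of $[n]$, each $Y^i_a$ is uniform on $J_{n,a}$, and all these objects are independent. The estimator is $S_nf=\frac1n\sum_{\ell=1}^nf(X_{n,\ell})$.

\begin{thm}\label{thm:lhs}
For every $d\in\N$, Latin hypercube sampling has a version that satisfies \eqref{eq:slln} and \eqref{eq:max}, with $C$ depending only on $d$. In this version $S_1,\dots,S_n$ together use at most $2(d+2)72^d\,n$ distinct nodes.
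\end{thm}

\begin{proof}
We make the dyadic choice and construct different blocks independently. In Steps 1--3 we fix $j$ and write $m=2^j$.

\emph{Step 1: Construction.}
For each coordinate $i\in[d]$ we take the following random objects, all of them independent:
\begin{itemize}
 \item two pools $(Z^i_{e,u})_{u\in[4m]}$, $e\in\{0,1\}$, with $Z^i_{e,u}$ uniform on $J_{4m,u}$,
 \item a uniform permutation $\sigma^i_m$ of $[m]$,
 \item for $m<n\le2m$, an index $\theta^i_n$ that is uniform on $[n]$.
\end{itemize}
For $m<n\le 2m$ we obtain $\sigma^i_n$ from $\sigma^i_{n-1}$ by adding $n$ as a fixed point and then exchanging the values at $n$ and $\theta^i_n$. This is the Fisher--Yates shuffle. The map $(\sigma^i_{n-1},\theta^i_n)\mapsto\sigma^i_n$ is a bijection onto the permutations of $[n]$, so $\sigma^i_n$ is uniform. Moreover,
\begin{equation}\label{eq:keep}
 \sigma^i_n(\ell)=\sigma^i_{n-1}(\ell)\qquad\text{for }\ell\in[n-1]\setminus\{\theta^i_n\}.
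\end{equation}

Let $n\in B_j$ and $a\in[n]$. Apply Lemma~\ref{lem:select} with $h=1/(4m)$, $J=J_{n,a}$ and a new auxiliary variable to the pool $(Z^i_{e,u})_u$ with $e\equiv a\bmod2$. This gives a point $Y^i_{n,a}$ that is uniform on $J_{n,a}$. Two different strata of the same parity are at distance at least $1/n>h$, so no cell $J_{4m,u}$ meets both. Thus, for fixed $n$, the $Y^i_{n,a}$ are independent. They are also independent of the permutations $\pi^i_n=\tau_n\circ\sigma^i_n$, with $\tau_n$ from Lemma~\ref{lem:match}, and these are independent and uniform. Hence
\[
 X_{n,\ell}=\big(Y^i_{n,\pi^i_n(\ell)}\big)_{i\in[d]},\qquad \ell\in[n],
\]
is a Latin hypercube sample of size $n$.

For $m\le n\le2m$ and $\ell\in[n]$ define the candidate set
\[
 C_{n,\ell}=\prod_{i=1}^d\big\{Z^i_{e,u}: e\in\{0,1\},\ u\in U_{\sigma^i_n(\ell)}\big\}.
\]
By Lemma~\ref{lem:match} it has at most $72^d$ elements, and it contains $X_{n,\ell}$ if $n\in B_j$. By \eqref{eq:keep}, each step from $n-1$ to $n$ creates at most $d+1$ new candidate sets. So the block uses at most $(d+2)72^dm$ nodes. Summing over the blocks gives the asserted number of nodes.

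\emph{Step 2: The candidates at the end of the block.}
Fix a non-negative $f\in L^1$ and put
\[
 V_n=\sum_{\ell=1}^n\ \sum_{x\in C_{n,\ell}}f(x),\qquad m\le n\le2m .
\]
We dominate $V_{2m}$ by finitely many Latin hypercube sums. Consider the bipartite graph between $[2m]$ and $[4m]$ with edges $(k,u)$, $u\in U_k$. Its degrees are at most $36$, so by Lemma~\ref{lem:konig}(b) it is a union of $36$ matchings. Extend these to injections $\varphi_1,\dots,\varphi_{36}\colon[2m]\to[4m]$. Then $U_k\subset\{\varphi_1(k),\dots,\varphi_{36}(k)\}$ for all $k$, and therefore
\begin{equation}\label{eq:VW}
 V_{2m}\le2m\,W,\qquad W=\sum_{e\in\{0,1\}^d}\ \sum_{r\in[36]^d}W_{e,r},
\end{equation}
where
\[
 W_{e,r}=\frac1{2m}\sum_{\ell=1}^{2m}
 f\Big(\big(Z^i_{e_i,\varphi_{r_i}(\sigma^i_{2m}(\ell))}\big)_{i\in[d]}\Big).
\]
Let $\Phi_r\colon[0,1)^d\to[0,1)^d$ act on coordinate $i$ by mapping each $J_{2m,k}$ affinely onto $J_{4m,\varphi_{r_i}(k)}$. This map is injective and has Jacobian $2^{-d}$, so $I(g\circ\Phi_r)\le2^dI(g)$ for all $g\ge0$. The preimages of the points $Z^i_{e_i,\varphi_{r_i}(k)}$ under the coordinate maps are independent, uniform on $J_{2m,k}$, and independent of the permutations $\sigma^i_{2m}$. Thus $W_{e,r}$ is a Latin hypercube estimator of size $2m$ applied to $f\circ\Phi_r$. There are $72^d$ pairs $(e,r)$. Unbiasedness, the union bound, and Lemma~\ref{lem:var}(b) with Minkowski's inequality yield, respectively,
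\begin{equation}\label{eq:W}
\begin{gathered}
 \E[W]\le144^dI(f),\qquad \P[W>0]\le2m\cdot144^d\,\lambda(f>0),\\
 \Var[W]\le144^{2d}\,\norm{f}_2^2/m .
\end{gathered}
\end{equation}

\emph{Step 3: Stability.}
Let $\F_n$ be generated by the pools, the $\sigma^i_m$, and the $\theta^i_k$ with $m<k\le n$. The sets $C_{n,\ell}$ are $\F_n$-measurable. Let $\ell\in[n]$. By \eqref{eq:keep}, we have $C_{2m,\ell}=C_{n,\ell}$ on the event that $\theta^i_k\ne\ell$ for all $i\in[d]$ and $n<k\le2m$. This event is independent of $\F_n$ and has probability
\[
 \prod_{k=n+1}^{2m}\Big(1-\frac1k\Big)^d=\Big(\frac n{2m}\Big)^d\ge2^{-d}.
\]
It follows that $\E[V_{2m}\mid\F_n]\ge2^{-d}V_n$, and that $\P[V_{2m}>0\mid\F_n]\ge2^{-d}$ on $\{V_n>0\}$. For $n\in B_j$ we have $S_nf\le V_n/m$ by Step~1. With \eqref{eq:VW} we obtain, almost surely,
\[
 S_nf\le2^{d+1}\,\E[W\mid\F_n],\qquad \one_{\{S_nf>0\}}\le2^d\,\P[W>0\mid\F_n].
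\]
Both right-hand sides are martingales in $n$. Put $\gamma=2\cdot288^d$. Doob's maximal inequality and \eqref{eq:W} give
\[
 \P[M_jf>0]\le2^d\,\P[W>0]\le\gamma\, m\,\lambda(f>0)
\]
and, for bounded $f$,
\begin{align*}
 \P[M_jf>\gamma I(f)+1]
 &\le\P\Big[\max_{n\in B_j}\big|\E[W\mid\F_n]-\E[W]\big|>2^{-d-1}\Big]\\
 &\le4^{d+1}\Var[W]\le\gamma^2\norm{f}_2^2/m .
\end{align*}
So the method is stable with $c=\gamma^2$.

\emph{Step 4: A dense set.}
Let $A=A_1\times\dots\times A_d\subset[0,1)^d$ be a product of intervals. For fixed $n$, let $L_i$ be the set of those $\ell$ for which the $i$-th coordinate of $X_{n,\ell}$ lies in $A_i$. The sets $L_1,\dots,L_d$ are independent, each is uniformly distributed given its cardinality, and $\card(L_i)$ differs from $n|A_i|$ by at most $2$. Put $\rho_0=1$ and $\rho_i=\card(L_1\cap\dots\cap L_i)/n$. We apply Lemma~\ref{lem:hoeffding} conditionally on $L_1,\dots,L_{i-1}$ and $\card(L_i)$, and find
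\[
 \P\Big[\big|\rho_i-\rho_{i-1}|A_i|\big|>\eps+2/n\Big]\le2\exp(-2\eps^2n).
\]
Since $S_n\one_A=\rho_d$, it follows that
\[
 \P\big[|S_n\one_A-\lambda(A)|>d(\eps+2/n)\big]\le2d\exp(-2\eps^2n).
\]
By the Borel--Cantelli lemma, $S_n\one_A\to\lambda(A)$ almost surely. The linear span of these indicators is dense in $L^1$, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

We have not tried to optimize the constants, which grow exponentially with $d$.

Next we recall the randomized Frolov method in the form of \cite[Section~2.1]{Ul}. Let $F\in\R^{d\times d}$ and $\kappa>0$ satisfy
\begin{equation}\label{eq:frolov}
 |\det F|=1,\qquad \prod_{i=1}^d|z_i|\ge\kappa\quad\text{for all } z\in F\Z^d\setminus\{0\}.
\end{equation}
Extend $f$ by zero to $\R^d$. For $s\in(0,\infty)^d$ and $v\in[0,1]^d$ put
\[
 Q_{s,v}f=\frac1{s_1\cdots s_d}\sum_{k\in\Z^d}f\big((\diag(s)F)^{-\top}(k+v)\big).
\]
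Then $S_n=Q_{s,v}$, where $s$ is uniform on $[n^{1/d}/2,\,3n^{1/d}/2)^d$ and $v$ is uniform on $[0,1]^d$ and independent of $s$.

\begin{thm}\label{thm:frolov}
The randomized Frolov method has a version that satisfies \eqref{eq:slln} and \eqref{eq:max}, with $C$ depending only on $d$ and $\kappa$.
\end{thm}

\begin{proof}
Again make the dyadic choice and let $m=2^j$. Divide $H=[m^{1/d}/2,\,3m^{1/d})$ into five intervals $H_1,\dots,H_5$ of length $h=m^{1/d}/2$. Take a uniform shift $v$ and points $Z^i_u$ uniform on $H_u$, $i\in[d]$, $u\in[5]$, all independent. For $n\in B_j$ the interval $[n^{1/d}/2,\,3n^{1/d}/2)$ lies in $H$ and has length at least $2h$. Applying Lemma~\ref{lem:select} independently in each coordinate gives a dilation $s$ with the law required for $S_n$. In this version each $S_n$, $n\in B_j$, coincides with one of the $5^d$ rules
\[
 T_u=Q_{(Z^1_{u_1},\dots,Z^d_{u_d}),\,v},\qquad u\in[5]^d .
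\]

By Lemma~\ref{lem:frolov}(a), $T_u$ is unbiased, and its expected number of nodes in a measurable set $A\subset[0,1]^d$ is at most $3^dm\lambda(A)$. We bound its variance as in the proof of \cite[Theorem~1$'$]{Ul}. The dilation of $T_u$ lies in $H^d$ and has density at most $2^d/m$. Lemma~\ref{lem:frolov}(a) and the substitution $\xi_i=s_iz_i$ give, for $f\in L^2$,
\[
 \Var[T_uf]\le\frac{2^d}m\int_{\R^d}|\hat f(\xi)|^2\sum_z\frac1{|z_1\cdots z_d|}\dd\xi ,
\]
where the sum is over those $z\in F\Z^d\setminus\{0\}$ with $\xi_i/z_i\in H$ for all $i$. Write $\Pi=|\xi_1\cdots\xi_d|/m$. These $z$ satisfy $|z_1\cdots z_d|\ge3^{-d}\Pi$ and lie in a box of volume $2^d\Pi$ with a corner at the origin. By Lemma~\ref{lem:frolov}(b) the sum is at most $6^d/\kappa$. Plancherel's identity yields $\Var[T_uf]\le12^d\norm{f}_2^2/(\kappa m)$.

A union bound over $u$ now gives $\P[M_jf>0]\le15^dm\,\lambda(f>0)$ for $f\ge0$, and
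\[
 \P\Big[\max_{n\in B_j}|S_nf-I(f)|>\eps\Big]\le\frac{60^d\,\norm{f}_2^2}{\kappa\,\eps^2\,2^j}
 \qquad\text{for } f\in L^2 .
\]
So the method is stable, and by the Borel--Cantelli lemma it converges almost surely on $L^2$. Theorem~\ref{thm:main} applies.
\end{proof}

\section{Necessary conditions and sharpness}\label{sec:sharp}

Consider an unbiased method given by finite sums $S_nf=\sum_iw_{n,i}f(X_{n,i})$ with random nodes and random weights $w_{n,i}\ge0$. The weight of a point $x$ in $S_n$ is the sum of the $w_{n,i}$ with $X_{n,i}=x$. For $y\ge1$, let $P(y)$ be the set of points that have weight at least $1/y$ in some $S_n$, and put $N(y)=\card P(y)$. The random construction in the next proof is in the spirit of Stein \cite{St}.

\begin{thm}\label{thm:nec}
Let $1\le p<\infty$. If $\sup_n|S_nf|<\infty$ almost surely for every $f\in L^p$, then
\[
 \lim_{R\to\infty}\ \sup_{y\ge1}\ \P[N(y)>R\,y^p]=0 .
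\]
In particular, strong consistency requires $N(y)=O(y)$ in probability.
\end{thm}

\begin{proof}
Suppose that the conclusion fails. Then there are $\delta>0$ and $y_k\ge1$ with $\P[N(y_k)>4^k(ky_k)^p]>\delta$ for all $k\in\N$. The number of dyadic cubes of a given level that meet $P(y_k)$ increases to $N(y_k)$ with the level. So we can fix a level at which, with probability more than $\delta$, this number exceeds $4^k(ky_k)^p$.

On a second probability space, select each cube of this level independently with probability $2^{-k}(ky_k)^{-p}$. Let $A_k$ be the union of the selected cubes and put $f=\sup_kky_k\one_{A_k}$. The expectation of $\norm{f}_p^p$ is at most $\sum_k2^{-k}$, so $\norm{f}_p$ is almost surely finite. Under the product measure, the event $A_k\cap P(y_k)\ne\emptyset$ has probability at least $\delta(1-\exp(-2^k))\ge\delta/2$, and on it $\sup_nS_nf\ge k$. With probability at least $\delta/2$, infinitely many of these events occur.

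By Fubini's theorem, some realization $f$ has $\norm{f}_p<\infty$ and $\P[\sup_nS_nf=\infty]>0$. By unbiasedness, almost surely no node of positive weight lies in the null set $\{f=\infty\}$, so we may set $f=0$ there. This contradicts the assumption.
\end{proof}

Thus the linear growth of the number of nodes in Theorem~\ref{thm:lhs} is forced by \eqref{eq:slln}. If the Latin hypercube samples of different sizes are independent, then $N(n)=n(n+1)/2$ almost surely, and the SLLN fails on $L^p$ for every $p<2$. In the next example no coupling helps.

\begin{example}\label{ex:cp}
Let $\Lambda_n=\{kz_n/n\bmod1:k\in[n]\}$, where $z_n\in\Z^d$ has first component $1$. Let $S_n$ average over $\Lambda_n+v_n\bmod1$, where the $v_n$ are uniform on $[0,1]^d$ with an arbitrary joint law. If the discrepancy of $\Lambda_n$ tends to zero, this method converges in mean on $L^1$ by \cite[Example~2.8]{HR}.

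The set $\Lambda_n$ is a subgroup of order $n$ of the torus. For distinct primes $n,n'$, a coset of $\Lambda_n$ and a coset of $\Lambda_{n'}$ therefore share at most one point. If $r$ is the number of primes in $(y/2,y]$, then $N(y)\ge ry/2-r^2/2$. By the prime number theorem this is of order $y^2/\log y$. By Theorem~\ref{thm:nec}, for every joint law and every $p<2$ there is an $f\in L^p$ for which $(S_nf)_{n\in\N}$ is unbounded with positive probability. For $d=1$ and a common shift this is the classical divergence of Riemann sums, see \cite{Ru}, where convergence is shown to fail even for a bounded function.
\end{example}

\begin{example}\label{ex:overlap}
Condition \eqref{eq:K} is necessary in Corollary~\ref{cor:any}. Suppose that integers $1\le a_n\le b_n$ violate it. Then we can choose numbers $y_k$ and pairwise disjoint sets $G_k\subset\N$ with $k$ elements such that $[a_n,b_n]$ meets $[y_k,2y_k]$ for all $n\in G_k$. Here $2y_k\ge1$, so for $n\in G_k$ the integer $m_n=\max\{a_n,\lceil y_k\rceil\}$ lies in both intervals. For all other $n$ put $m_n=a_n$. Let $S_n$ average over $m_n$ new independent uniform points. Then \eqref{eq:ab} holds with $c=1$. But $N(2y_k)\ge ky_k$ almost surely, so the method is not strongly consistent.
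\end{example}

\begin{example}
The constant $\gamma$ in Corollary~\ref{cor:seq} cannot be replaced by any sequence $1\le\gamma_n\to\infty$. Choose integers $j_k\ge0$ with $j_{k+1}\ge j_k+k$ and $\gamma_n\ge2^k$ for $n\ge2^{j_k}$. For $j_k\le j<j_k+k$, fill the positions $2^j\le i<2^{j+1}$ with $2^{j_k}$ new independent uniform points, each repeated $2^{j-j_k}$ times. Give every other position a new point of its own. No point occurs more than $\gamma_n$ times among $X_1,\dots,X_n$, so $\Var[S_nf]\le\gamma_n\norm{f}_2^2/n$. The points introduced for $j\in[j_k,j_k+k)$ have weight $2^{-j_k-1}$ in $S_{2^{j+1}}$. Hence $N(2^{j_k+1})\ge k2^{j_k}$, and \eqref{eq:slln} fails.
\end{example}

Finally, let $S_{n,k}f$ be the median of $k$ independent copies of $S_nf$, with $k$ odd. Under the assumptions below, \cite[Proposition~3.4]{HR} gives almost sure convergence on $L^p$ for $p>1+2/k$. The exact range is $p\ge1+2/(k+1)$.

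\begin{prop}\label{prop:median}
Let $k\ge3$ be odd and $p=1+2/(k+1)$. Let $(S_n)_{n\in\N}$ be linear, monotone and unbiased, with $\Var[S_nf]\le\gamma\norm{f}_2^2/n$ for all $n$ and $f\in L^2$. Then $S_{n,k}f\to I(f)$ almost surely for every $f\in L^p$. If all copies for all $n$ are independent Latin hypercube estimators, then there is an $f\in\bigcap_{q<p}L^q$ with $\limsup_nS_{n,k}f=\infty$ almost surely.
\end{prop}

\begin{proof}
Write $k=2r-1$, so that $p=1+1/r\in(1,2)$. Let $f\in L^p$, $\eps>0$ and $\alpha_n=\P[|S_nf-I(f)|>\eps]$. Chebyshev's inequality for $f\one_{\{|f|\le n\}}$ and Markov's inequality for the remainder give
\[
 \alpha_n\le C_1\int\min\{|f|,f^2/n\}\dd\lambda ,\qquad C_1=4\max\{\gamma/\eps^2,1/\eps\}.
\]
For $y\ge0$ we have $\min\{y,y^2/n\}\le y^pn^{1-p}$ and
\[
 \sum_nn^{p-2}\min\{y,y^2/n\}=y\sum_{n\le y}n^{p-2}+y^2\sum_{n>y}n^{p-3}\le C_2\,y^p ,
\]
with $C_2$ depending only on $p$. Thus $\alpha_n=O(n^{1-p})$ and $\sum_nn^{p-2}\alpha_n<\infty$. Since $(r-1)(1-p)=p-2$, we get $\sum_n\alpha_n^r<\infty$. The median has error larger than $\eps$ only if at least $r$ copies do, which has probability at most $\binom kr\alpha_n^r$. The Borel--Cantelli lemma proves the first claim.

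For the second claim take $f(x)=x_1^{-1/p}$ and $R\ge1$. One node of $S_n$ has a first coordinate that is uniform on $[0,1/n)$. Hence $\P[S_nf\ge R]\ge n(Rn)^{-p}=R^{-p}n^{-1/r}$, and so $\P[S_{n,k}f\ge R]\ge R^{-pr}/n$. These events are independent, so almost surely infinitely many of them occur.
\end{proof}

\appendix
\section{Auxiliary results}

The following variance bounds are due to Owen. For (a) see \cite[Theorem~1]{Ow98} and \cite[Section~3]{OR}, and for (b) see \cite{Ow97}.

\begin{lem}\label{lem:var}
Let $f\in L^2$.
\begin{enumerate}[(a)]
 \item The average of $f$ over a $(t,m,d)$-net in base $b$ under nested uniform scrambling has variance at most $\Gamma\norm{f}_2^2/b^m$, where $\Gamma=b^t\big(\frac{b+1}{b-1}\big)^d$.
 \item The average of $f$ over a Latin hypercube sample of size $n\ge2$ has variance at most $\norm{f}_2^2/(n-1)$.
\end{enumerate}
\end{lem}

The next statements are \cite[Lemma~3]{KN} and \cite[Lemmas~7 and~5]{Ul}. Here $\hat f(\xi)=\int f(x)\exp(-2\pi\mathrm i\,\xi\cdot x)\dd x$.

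\begin{lem}\label{lem:frolov}
Let $F$ satisfy \eqref{eq:frolov}.
\begin{enumerate}[(a)]
 \item For fixed $s$ and uniform $v$ we have $\E[Q_{s,v}f]=I(f)$ for $f\in L^1$, and
 \[
  \Var[Q_{s,v}f]=\sum_{z\in F\Z^d\setminus\{0\}}|\hat f(s_1z_1,\dots,s_dz_d)|^2\qquad\text{for } f\in L^2 .
 \]
 \item An axis-parallel box of volume $V$ that contains the origin contains at most $V/\kappa$ points of $F\Z^d\setminus\{0\}$.
\end{enumerate}
\end{lem}

We also use two theorems of K\H{o}nig \cite{Ko} and Hoeffding's inequality for sampling without replacement \cite[Section~6]{Ho}.

\begin{lem}\label{lem:konig}
(a) For every doubly stochastic matrix $(p_{k,a})$ there is a permutation $\tau$ with $p_{k,\tau(k)}>0$ for all $k$.
(b) The edge set of a finite bipartite graph whose degrees are at most $r$ is a union of $r$ matchings.
\end{lem}

\begin{lem}\label{lem:hoeffding}
Let $G\subset[n]$ be fixed, and let $L$ be uniformly distributed among the subsets of $[n]$ of a given cardinality. Then for $\eps>0$,
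\[
 \P\big[\,|\card(G\cap L)-\card(G)\card(L)/n|>\eps n\,\big]\le2\exp(-2\eps^2n).
\]
\end{lem}

\end{document}
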